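# Sparse Estimators and the Shape of the Penalty, or the Return of Stein's Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher (2008) showed that estimators tuned to sparsity have unbounded maximal scaled risk. We ask whether the same estimators can be tuned in some other way so as to dominate least squares in Gaussian regression with $k$ regressors. For SCAD, MCP, concave Bridge estimators and the adaptive Lasso, the answer is no if the shape parameter of the penalty is fixed. This holds for every design, every $k$, every positive definite quadratic loss, and every data-driven choice of the penalty level.

The answer changes when the shape is also chosen from the data. For almost every design, SCAD with shape parameter $a\le a_0(1+\|\hat\theta_{LS}\|)^\beta$ can be tuned to dominate least squares if and only if $k\ge3$ and $\beta>k/(k-1)$. For the adaptive Lasso with $k\ge3$, a choice between any two exponents suffices, although neither exponent suffices alone. Orthonormal designs are exceptional: there no concave penalty, however selected, leads to domination.

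*AMS Subject Classifications:* Primary 62J07, 62C20; secondary 62C15

*Key words and phrases:* SCAD, MCP, adaptive Lasso, Bridge estimator, oracle property, data-driven tuning, minimaxity, Stein phenomenon

## 1 Introduction

Several popular penalized least squares estimators can be tuned to have the oracle property. They include the SCAD estimator of Fan and Li (2001), the MCP estimator of Zhang (2010), the concave Bridge estimators of Frank and Friedman (1993), and the adaptive Lasso of Zou (2006). Each has two tuning parameters, one for the *level* of the penalty and one for its *shape*. The level is usually chosen from the data. The shape is sometimes fixed, as in the choice $a=3.7$ for SCAD, and sometimes cross-validated as well.

Leeb and Pötscher (2008) proved that tuning for sparsity makes the maximal scaled risk diverge, as it does for Hodges' estimator. Their theorem does not cover other ways of tuning. In their simulations, SCAD still lost to least squares on part of the parameter space when it was not tuned to sparsity. They also remarked that superefficiency can be harmless, as the Stein phenomenon shows. This leaves a basic question. Is the loss to least squares due to the tuning rules in use, or is it built into the estimators? Data-driven tuning can certainly matter: in an orthonormal design, the positive-part James–Stein estimator is a ridge estimator with a data-driven penalty level.

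We answer the question by considering all measurable tuning rules at once. With a fixed shape, none of the four estimators can be tuned to dominate least squares, whatever the design and the dimension (Theorem 2.1). With a data-driven shape, a Stein effect appears in dimension three and higher for almost every design. For SCAD and MCP we find the exact power at which the shape parameter must be allowed to grow (Theorem 3.1). For the adaptive Lasso two values of the shape parameter are enough (Theorem 3.2). The effect is absent for orthonormal designs (Theorem 3.3), so the case in which these estimators are most often studied is atypical.

Among earlier negative results, Sclove, Morris, and Radhakrishnan (1972) treat pre-test estimators. Pötscher and Leeb (2009) and Pötscher and Schneider (2009) analyze SCAD and the adaptive Lasso with nonrandom tuning. Hansen (2016) finds by simulation that the Lasso can be worse than least squares. Bellec (2018) gives lower risk bounds for convex penalties that allow data-driven tuning.

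On the positive side, minimax ridge rules are classical (Casella (1980)). The work closest to ours is Zhou and Hwang (2005), extended by Maruyama (2014). They construct minimax thresholding rules for a normal mean, in which the amount of shrinkage *increases* with the size of a retained coefficient. The estimators studied here do the opposite. We know of no earlier result that decides, over all tuning rules, whether they can dominate least squares.

Our negative results start from a differential inequality for the bias, as in Hodges and Lehmann (1951) and Stein (1956). We follow the integral curves of the negative bias. For a minimax estimator these curves must spread out on their way to infinity, whereas the first-order conditions of the penalized problem keep them near finitely many lines. The link between admissibility and recurrence is due to Brown (1971), and testing a family of curves against square integrable functions is an idea from the theory of extremal length (Fuglede (1957)).

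## 2 Non-Minimaxity When the Shape Is Fixed

Consider the model $y\sim N(X\theta,I_n)$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k$. Write $z$ for the least squares estimator and $\Sigma=(X'X)^{-1}$, so that $z\sim N(\theta,\Sigma)$. The loss is $(\hat\theta-\theta)'W(\hat\theta-\theta)$ with $W$ positive definite. Least squares has the constant minimax risk $\operatorname{tr}(W\Sigma)$. We put
$$A=\Sigma W\Sigma,\qquad G=A^{-1}.$$
Estimators may be randomized, as they are under cross-validation with random folds. [If $n>k$, the randomization can be generated from the residuals. The negative results hold a fortiori if the error variance is unknown.]

The estimators of interest minimize
$$\tfrac12\|y-X\theta\|^2+n\sum_{i=1}^kp_i(|\theta_i|),\tag{1}$$
with level $\lambda\ge0$ and one of the following penalties.

| Estimator | Penalty | Shape |
|---|---|---|
| SCAD | $p_i'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ | $a>2$ |
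| MCP | $p_i'(t)=(a\lambda-t)_+/a$ | $a>0$ |
| Concave Bridge | $p_i(t)=\lambda t^{1-q}$ | $0<q<1$ |
| Adaptive Lasso | $p_i(t)=\lambda\lvert z_i\rvert^{-q}t$ | $q>0$ |

For any estimator define $u=X'(y-X\hat\theta)$, so that $\hat\theta=z-\Sigma u$. Every local minimizer of (1) satisfies
$$u_i=n\operatorname{sign}(\hat\theta_i)\,p_i'(|\hat\theta_i|)\quad\text{whenever }\hat\theta_i\ne0.\tag{2}$$
We use only the following consequences of (2). They are required to hold almost surely, with a nonrandom constant $b$.

**Condition $(C_\beta)$.** For all $i,j$ with $\hat\theta_i\hat\theta_j\neq0$ we have $u_j\hat\theta_j\ge0$, and
$$u_j\ne0\ \Longrightarrow\ |\hat\theta_j|\le|\hat\theta_i|+b(1+\|z\|)^\beta\|u\|.$$

**Condition $(P)$.** There are a constant $q>0$ and random variables $\Lambda\ge0$, $t_i>0$ such that, whenever $\hat\theta_i\ne0$,
$$u_i=\Lambda\operatorname{sign}(\hat\theta_i)\,t_i^{-q}\quad\text{and}\quad\big|t_i-|\hat\theta_i|\big|\le b\|u\|.$$

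For SCAD and MCP, (2) shows that $u_j\neq0$ implies $|\hat\theta_j|<a\lambda\le|\hat\theta_i|+a|u_i|/n$. Hence $(C_\beta)$ holds for every data-driven pair $(\lambda,a)$ with
$$a\le a_0(1+\|z\|)^\beta.\tag{3}$$
Least squares after an arbitrary selection of regressors satisfies $(C_0)$, because then $u_j\hat\theta_j=0$. With fixed $q$ and any data-driven $\lambda$, Bridge estimators satisfy $(P)$ with $t_i=|\hat\theta_i|$, and the adaptive Lasso satisfies it with $t_i=|z_i|$.

**Theorem 2.1.** *Let $k$, $X$ and $W$ be arbitrary, and let $\hat\theta$ satisfy $(C_0)$ or $(P)$. Unless $\hat\theta$ equals the least squares estimator almost surely,*
$$\sup_{\theta\in\mathbb R^k}E_\theta\big[(\hat\theta-\theta)'W(\hat\theta-\theta)\big]>\operatorname{tr}(W\Sigma).$$

Thus any gain over least squares at one parameter value entails a loss at another. This covers SCAD and MCP whenever $a$ ranges over a bounded set, and it does not matter which local minimizer of (1) is reported.

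To prepare the proof, put
$$V(\theta)=E_\theta[u'Au],\qquad h(\theta)=AE_\theta[u].$$
For an estimator with finite risk, both functions are smooth. Differentiating the normal density gives $\operatorname{div}h(\theta)=E_\theta[u'\Sigma W(z-\theta)]$, so the risk equals
$$\operatorname{tr}(W\Sigma)+V(\theta)-2\operatorname{div}h(\theta).\tag{4}$$

For a solution $\gamma$ of $\dot\gamma=h(\gamma)$ on $[0,\infty)$, write
$$L(t)=\int_0^tV(\gamma(t'))\,dt',\qquad R(t)=3+\max_{t'\le t}\|\gamma(t')\|.$$
Positive constants $c,C$ may depend on the estimator and on $\gamma$, but not on $t$. We write $f\asymp g$ if $cg\le f\le Cg$. A *clock* is a nondecreasing, locally absolutely continuous function $s$ on some interval $[t_0,\infty)$ such that $\dot s\le C\sqrt{V(\gamma)}$, and $s\asymp\|\gamma\|$ for large $t$.

**Lemma 2.2.** *Suppose $\hat\theta$ is minimax and not almost surely equal to $z$. Then $k\ge3$. For every finite union $\mathcal L$ of lines through the origin, there is a solution $\gamma$ with the following properties.*

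*(a) $\|\gamma(t)\|\to\infty$, $\ \int_0^\infty R^{-k-1}dt<\infty$, and $L\le C\log R$.*

*(b) No clock satisfies*
$$\int_{t_0}^t\operatorname{dist}(\gamma,\mathcal L)\,ds\le CR(t)^{k/(k-1)}(1+L(t))\quad\text{for all large }t.\tag{5}$$

**Proof.** The triangle inequality gives $V\le4\operatorname{tr}(W\Sigma)$. Also $V>0$ everywhere and $\|h\|\le C\sqrt V$. Hence $h$ generates a global flow $\Phi_t$. Let $L_x$ be the function $L$ for the solution starting at $x$. By (4), $\operatorname{div}h\ge V/2$, so Liouville's formula gives $\det D\Phi_t(x)\ge e^{L_x(t)/2}$. For Borel $F\ge0$, the substitution $\theta=\Phi_tx$ yields
$$\int\!\!\int_0^\infty V(x)F(\Phi_tx)e^{L_x(t)/4}dt\,dx\le\int F(\theta)\int_0^\infty V(\Phi_{-t}\theta)\,e^{-\frac14\int_0^tV(\Phi_{-t'}\theta)dt'}dt\,d\theta\le4\int F.$$
Therefore, for any nonnegative $\rho\in L^2(\mathbb R^k)$, some solution satisfies
$$\int_0^\infty\big[\rho(\gamma)^2+(1+\|\gamma\|)^{-k-1}\big]e^{L/4}\,dt<\infty.$$
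This solution has bounded speed and spends finite time in every ball, so it tends to infinity. Moreover $4(e^{L(t)/4}-1)=\int_0^tVe^{L/4}\le CR(t)^{k+1}$. This proves (a). Since $\int_0^\infty Ve^{-L/8}dt\le8$, the Cauchy–Schwarz inequality also gives
$$\int_0^\infty\rho(\gamma)\,e^{L/16}\sqrt{V(\gamma)}\,dt<\infty.\tag{6}$$

Let $r=3+\|\theta\|$. If $k\le2$, then $\rho=1/(r\log r)$ is square integrable, and (6) is incompatible with $\|\gamma\|\to\infty$ and $\|\dot\gamma\|\le C\sqrt V$. So $k\ge3$, and we take
$$\rho(\theta)=\frac1{r\log r}\Big(1+\frac{\operatorname{dist}(\theta,\mathcal L)}{r^{1/(k-1)}}\Big)^{-k}.$$
The shell $2^m\le r<2^{m+1}$ contributes $O(m^{-2})$ to $\int\rho^2$, so $\rho\in L^2$.

Suppose a clock satisfies (5). Since $s$ is monotone, $s\asymp R$. For large $m$ choose $t_m$ with $s(t_m)=2^m$, and put $L_m=L(t_m)\le Cm$. By (5) and Markov's inequality,
$$\operatorname{dist}(\gamma,\mathcal L)\le C2^{m/(k-1)}(1+L_{m+1})$$
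on at least half of $[t_m,t_{m+1}]$, as measured by $ds$. This interval therefore contributes at least
$$c\,m^{-1}e^{L_m/16}(1+L_{m+1})^{-k}$$
to (6). Because $L_m$ is nondecreasing and $O(m)$, the increment $L_{m+1}-L_m$ is bounded by a fixed constant for at least half of the indices in each range $M\le m<2M$. Each such index contributes at least $c/m$. This contradicts (6). ∎

The next lemma is a variant of the perceptron boundedness theorem (Block and Levin (1970)) and of the oscillation inequality for reflected paths (Williams (1998)).

**Lemma 2.3.** *For finitely many vectors $w_j$ in a Euclidean space there is a constant $C$ with the following property. Let $e>0$, and let $x$ be an absolutely continuous path on a compact interval with $\dot x=\sum_j\alpha_jw_j$, where $\alpha_j\ge0$. Suppose that $\langle w_j,x\rangle\ge-e$ throughout for all $j$, and that $\alpha_j=0$ whenever $\langle w_j,x\rangle>e$. Then $x$ stays within $Ce$ of its starting point.*

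**Proof.** We use induction on the number of vectors, the empty family being trivial. Let $C'$ work for all proper subfamilies. By compactness, $\max_j\langle w_j,d\rangle\ge c\|d\|$ on the cone generated by the $w_j$. If the displacement reaches $Me$, then at that time $\langle w_j,x\rangle\ge(cM-1)e$ for some $j$. As long as $\langle w_j,x\rangle>e$, the vector $w_j$ is not used, so the further displacement is at most $C'e$. If $cM>2+C'\max_i\|w_i\|$, then $\langle w_j,x\rangle$ cannot return to $e$. Take $C=M+C'$. ∎

**Proof of Theorem 2.1.** Suppose $\hat\theta$ is minimax and differs from $z$. For later use, we allow $(C_\beta)$ with any $0\le\beta<2$ until the last paragraph. Under $(P)$ we set $\beta=0$.

For a nonempty $S\subseteq\{1,\dots,k\}$ and signs $\sigma\in\{\pm1\}^S$, let
$$B=B(S,\sigma)=\big[(\sigma_i\sigma_jG_{ij})_{i,j\in S}\big]^{-1}.\tag{7}$$
We associate with $B$ a vector $v$ with positive coordinates.

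- Under $(C_\beta)$, let $\nu$ minimize $\nu'B\nu$ over probability vectors, let $\mu$ be the minimum, and put $v=B\nu$. Then $v_j\ge\mu$ for all $j$, and $\nu$ is supported on $I=\{j:v_j=\mu\}$.
- Under $(P)$, let $v$ solve $B^{-1}v=v^{-q}$, with powers taken coordinatewise. It is the unique maximizer of $\sum_j\int_1^{v_j}t^{-q}dt-v'B^{-1}v/2$ on the open positive orthant.

The vector with coordinates $\sigma_jv_j$ on $S$ and zero elsewhere spans a line. Let $\mathcal L$ be the union of these lines over all $(S,\sigma)$, and take $\gamma$ from Lemma 2.2.

*Step 1: Localization.* At time $t$, expectations are taken under $\theta=\gamma(t)$. Define
$$\Gamma_t=\{\|z-\gamma\|\le\log R,\ \|u\|\le R^{-\beta/2}\},\qquad\bar u(t)=E[u\mathbf 1_{\Gamma_t}],\qquad\xi(t)=\gamma(0)+A\int_0^t\bar u.$$
The probability that $\|z-\gamma\|>\log R$ decreases faster than every power of $R$. Hence
$$\|\dot\gamma-\dot\xi\|\le C(R^{\beta/2}V+R^{-k-1}).$$
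Put $\varepsilon=C_0R^{\beta/2}\log R$ with $C_0$ large. By Lemma 2.2(a), $\|\gamma-\xi\|\le\varepsilon$, and on $\Gamma_t$
$$\|\hat\theta-\xi\|\le\varepsilon,\qquad b(1+\|z\|)^\beta\|u\|\le\varepsilon.\tag{8}$$

*Step 2: The support and the signs stabilize.* Let $m_S=\min_{j\in S}|\xi_j|$. Since $\|\xi\|/\varepsilon$ is unbounded, there is a maximal nonempty $S$ for which $m_S/\varepsilon$ is unbounded. Let $Z$ be its complement. By maximality there is a $K_0$ such that $m_S>K_0\varepsilon$ implies $|\xi_i|\le K_0\varepsilon$ for all $i\in Z$.

Fix a large $K>K_0$. Choose $t_0$ with $N=m_S(t_0)/\varepsilon(t_0)$ much larger still, and let $t_1\le\infty$ be the first later time at which $m_S=K\varepsilon$. The signs $\sigma$ of $\xi_S$ are constant up to $t_1$. We change the signs of the coordinates to make them positive. The matrix (7) is then the Schur complement $A_{SS}-A_{SZ}A_{ZZ}^{-1}A_{ZS}$. Thus
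$$\eta=\xi_S-A_{SZ}A_{ZZ}^{-1}\xi_Z\quad\text{satisfies}\quad\dot\eta=B\bar u_S,\qquad\|\eta-\xi_S\|\le C\varepsilon,$$
with $C$ independent of $K$ and $N$. By (8), $\hat\theta_S>0$ and $u_S\ge0$ on $\Gamma_t$. Set
$$s(t)=\int_{t_0}^t\sum_{j\in S}\bar u_j.$$
Then $d\eta=B\pi\,ds$, where $\pi=\bar u_S/\dot s$ is a probability vector, defined when $\dot s>0$. By (8),
$$\pi_j>0\ \Longrightarrow\ \eta_j\le\min\eta+C\varepsilon\qquad\text{under }(C_\beta),\tag{9}$$
$$\pi_j=\big(1+O(\varepsilon/\min\eta)\big)\,\eta_j^{-q}\Big/\sum_i\eta_i^{-q}\qquad\text{under }(P).\tag{10}$$
In both cases, for $K$ large, $\pi_j$ is uniformly small when $\eta_j/\min\eta$ is large.

For each nonempty $J\subseteq S$ choose a vector $c^J$ that is positive on $J$, vanishes off $J$, and satisfies $(Bc^J)_j\ge1$ for $j\in J$. [Minimize $c'B_{JJ}c$ over probability vectors, then perturb and rescale the minimizer.] For a large constant $M$ put
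$$f(\eta)=\min_JM^{-|J|}(c^J)'\eta.$$
Then $f(\eta)\asymp\min\eta$. If $J$ attains the minimum and $j\in S\setminus J$, comparison with $J\cup\{j\}$ gives $\eta_j\ge cM\max_{i\in J}\eta_i$, with $c$ independent of $M$. For large $M$, $\pi$ therefore has so little mass outside $J$ that $\pi'Bc^J\ge1/2$. It follows that $df\ge c\,ds$, and so
$$\min\eta(t)\ge c\big(\min\eta(t_0)+s(t)\big)\tag{11}$$
up to time $t_1$, with $c$ independent of $N$.

On the same interval, $R(t)-R(t_0)\le C(s(t)+\varepsilon(t))$. Now $d\varepsilon/dR\to0$ as $R\to\infty$, and $R(t_0)\to\infty$ as $N\to\infty$. Hence $\varepsilon(t)\le2\varepsilon(t_0)+\delta_Ns(t)$ with $\delta_N\to0$. Together with (11), this keeps $m_S/\varepsilon$ above $2K$ if $N$ is large. So $t_1=\infty$.

Since $R\to\infty$ and $\varepsilon=o(R)$, we conclude that for large $t$
$$s\asymp\min\eta\asymp\|\gamma\|\asymp R,\qquad\|\gamma_Z\|\le C\varepsilon.\tag{12}$$
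Also $\dot s\le C\sqrt V$, so $s$ is a clock. From now on we use on $\mathbb R^S$ the inner product $\langle x,\tilde x\rangle=x'B^{-1}\tilde x$ and its norm $|\cdot|$.

*Step 3: The case $(P)$.* Write $\eta=\alpha v+x$ with $\langle x,v\rangle=x'v^{-q}=0$. Then $\alpha>0$, and
$$x'\eta^{-q}=(\eta-\alpha v)'\big(\eta^{-q}-(\alpha v)^{-q}\big)\le0.$$
By (10) and (12), $\tfrac12d|x|^2=x'\pi\,ds\le C|x|s^{-1}\log s\,ds$ for large $t$. Hence $|x|\le C\log^2R$, and $\operatorname{dist}(\gamma,\mathcal L)\le C\log^2R$.

*Step 4: The case $(C_\beta)$.* Put $x=\eta-sv$. By (9) and $\pi'v\ge\mu=\nu'v$,
$$\tfrac12d|x|^2=(\pi-\nu)'(\eta-sv)\,ds\le C\varepsilon\,ds.$$
Therefore
$$\eta=sv+o(s).\tag{13}$$
By (9), $\pi$ is supported on $I$ from some time $t_2$ on. For $j\in I$ let $w_j=B(e_j-\nu)$, where $e_j$ is the $j$-th unit vector. After $t_2$ we have
$$dx=\sum_{j\in I}\pi_jw_j\,ds,\qquad\langle w_j,x\rangle=\eta_j-\nu'\eta.$$
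Let $D=-\min_{j\in I}\langle w_j,x\rangle\ge0$. By (9), $\pi_j>0$ implies $\langle w_j,x\rangle\le-D+C\varepsilon$.

Let $\Pi$ be the projection onto the cone $\{\tilde x:\langle w_j,\tilde x\rangle\ge0\text{ for all }j\in I\}$. The distance to a nonempty polyhedron is comparable to the largest violation of its defining inequalities (Hoffman (1952)), so $|x-\Pi x|\asymp D$. Moreover
$$\tfrac12d|x-\Pi x|^2=\sum_j\pi_j\langle w_j,x-\Pi x\rangle\,ds\le(-D+C\varepsilon)\,ds.$$
As $\varepsilon$ is nondecreasing, this gives $D\le C\varepsilon$. Lemma 2.3, applied on $[t_2,t]$ with $e=C\varepsilon(t)$, now yields $|x(t)|\le C\varepsilon(t)$. Hence $\operatorname{dist}(\gamma,\mathcal L)\le C\varepsilon$.

Under $(P)$ or $(C_0)$, the left side of (5) is thus $O(R\log^2R)$. This contradicts Lemma 2.2(b). ∎

The same proof works under $(C_\beta)$ for every $\beta<2/(k-1)$. The theorem also has a large-sample version, which allows the random regressors used in the simulations of Leeb and Pötscher (2008).

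**Corollary 2.4.** *Let $k$ be fixed. Let the regressors have full rank, be independent of the errors, have a law free of $\theta$, and satisfy $X'X/n\to Q>0$ in probability. Let $\hat\theta$ be a SCAD or MCP estimator with arbitrary data-driven tuning subject to $a\le a_0$. If*
$$\limsup_{n\to\infty}\ \sup_\theta E_{n,\theta}\big[n\|\hat\theta-\theta\|^2\big]\le\operatorname{tr}(Q^{-1}),$$
*then $\sqrt n(\hat\theta-z)\to0$ in probability under $\theta=0$. In particular, under $\theta=0$ the probability that any coefficient is estimated as zero tends to zero.*

**Proof.** Under $\theta=0$ the pair $(\sqrt nz,u/\sqrt n)$ is tight. Let $(z_*,u_*)$ be its limit in law along a subsequence. The likelihood ratio for $\theta=\vartheta/\sqrt n$ converges jointly to $\exp(\vartheta'Qz_*-\vartheta'Q\vartheta/2)$. By Le Cam's third lemma, the limit under $\vartheta/\sqrt n$ has $z_*\sim N(\vartheta,Q^{-1})$, with the same conditional law of $u_*$ given $z_*$.

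By Fatou's lemma, $z_*-Q^{-1}u_*$ is a minimax randomized estimator of $\vartheta$. The pairs $(\sqrt n\hat\theta,u/\sqrt n)$ satisfy $(C_0)$ with $b=a_0$. This condition defines a closed set, so it holds in the limit. Theorem 2.1 gives $u_*=0$. ∎

## 3 A Stein Effect When the Shape Is Chosen from the Data

Let $\mathbf 1$ denote a vector of ones. We say that $A$ is *in general position* if two conditions hold for the matrices $B$ in (7):

1. For all $(S,\sigma)$ and all nonempty $I\subseteq S$, the vector $(B_{II})^{-1}\mathbf 1$ has no zero coordinate.
2. For $S=\{1,\dots,k\}$ and all $\sigma$, the coordinates of $B^{-1}\mathbf 1$ are distinct.

These conditions require finitely many rational functions of $A$ to be nonzero. They hold when $A$ is diagonal with distinct entries, and hence for almost every $A$. Since $A=\Sigma$ for the prediction loss $W=X'X$, and $A=\Sigma^2$ for $W=I_k$, under either loss they hold for almost every $X'X$.

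**Theorem 3.1.** *Let $A$ be in general position, and let $a_0>2$ and $\beta\ge0$. Consider the SCAD estimator, or the MCP estimator, with data-driven $(\lambda,a)$ subject to (3).*

*(a) If $k\le2$ or $\beta\le k/(k-1)$, every minimax estimator of this form equals least squares almost surely.*

*(b) If $k\ge3$ and $\beta>k/(k-1)$, there is a tuning rule for which (1) is strictly convex and its minimizer has smaller risk than least squares at every $\theta$.*

The exponent has a simple interpretation. A dominating estimator shifts $z$ by an amount of order $1/r$ at distance $r$ from the origin. It has to do so throughout a tube whose cross-section grows faster than $r$, and whose width therefore exceeds $r^{1/(k-1)}$. The derivative of the penalty must change by about $1/r$ across this width, and its slope is of order $1/a$.

For the adaptive Lasso, much less freedom is needed.

**Theorem 3.2.** *Let $k\ge3$ and let $q_1\ne q_2$ be positive. For almost every $A$, there is a data-driven choice of $\lambda$ and of $q\in\{q_1,q_2\}$ for which the adaptive Lasso has smaller risk than least squares at every $\theta$.*

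Some designs have to be excluded from both theorems.

**Theorem 3.3.** *Let $A$ be a multiple of the identity, as it is for an orthonormal design with $W=I_k$. Let $\hat\theta$ satisfy (2) in one of two ways: with $p_1=\dots=p_k$ an arbitrary data-dependent concave nondecreasing function, or with the adaptive Lasso penalty and arbitrary data-dependent $\lambda\ge0$ and $q\ge0$. If $\hat\theta$ is minimax, it equals least squares almost surely.*

This also decides a case left open by Zhou and Hwang (2005, Section 2). They could not establish domination for their estimators with exponent in $(1/2,1]$. The positive-part versions of these estimators are adaptive Lasso estimators with $0\le q<1/2$, so they are not minimax. By Theorem 4 of that paper, taking the positive part does not increase the risk, so the untruncated versions are not minimax either.

**Proof of Theorem 3.1(a).** Suppose $\hat\theta$ is minimax and differs from $z$. By Lemma 2.2, $k\ge3$. We may take $\beta=k/(k-1)\in(1,2)$. Steps 1, 2 and 4 of the proof of Theorem 2.1 apply, and we keep their notation. By general position, $\nu_I=\mu(B_{II})^{-1}\mathbf 1$ has strictly positive coordinates. We shall use this to replace the uniform bound of Step 4 by a sharper bound on average. Throughout, $t$ is large.

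Let $\zeta=\gamma_S-A_{SZ}A_{ZZ}^{-1}\gamma_Z$, so that $\dot\zeta=BE[u_S]$. Put
$$x=\zeta-\frac{\nu'\zeta}{\mu}v,\qquad\Delta=\max_{i\in I}|x_i|.$$
If $\gamma_Z$, $x_I$ and $(B^{-1}\zeta)_{S\setminus I}=(B^{-1}x)_{S\setminus I}$ all vanish, then $x'B^{-1}x=0$ and $\gamma\in\mathcal L$. These quantities are linear in $\gamma$, so
$$\operatorname{dist}(\gamma,\mathcal L)\le C\Big(\|\gamma_Z\|+\|(B^{-1}\zeta)_{S\setminus I}\|+\Delta\Big).\tag{14}$$

Consider the event $\Gamma_t^*=\{\|z-\gamma\|\le\log R,\ \|u\|\le1\}$, which contains $\Gamma_t$. On it, $\|\hat\theta-\gamma\|\le C\log R$. By (12) and (13), $\hat\theta_S=sv+o(R)$ and $\hat\theta_Z=o(R)$, and in particular $u_S\ge0$.

Suppose $u_j>0$ for some $j\in S$. Applying $(C_\beta)$ with $i\in I$ or with $i\in Z$ gives
$$j\notin I\ \text{ or }\ \hat\theta_Z\ne0\quad\Longrightarrow\quad R^\beta\|u\|\ge cR.\tag{15}$$
Let $\tau=R^\beta\|u\|+\log R$. Whether or not $\hat\theta_Z=0$, we have $\|\gamma_Z\|\le C\tau$. Hence $\|\zeta-\hat\theta_S\|\le C\tau$, and $(C_\beta)$ gives $\zeta_j\le\min\zeta+C\tau$.

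For $i\in I$ we have $v_j\ge v_i$, and so $x_j-x_i\le\zeta_j-\zeta_i\le C\tau$. Since $\nu'x=0$ and $\nu_I>0$, we also have $\min_{i\in I}x_i\le-c\Delta$. Thus on $\Gamma_t^*$, for $j\in S$,
$$u_j>0\quad\Longrightarrow\quad x_j\le-c\Delta+C\tau.\tag{16}$$

We now bound the three terms in (14). First, on $\Gamma_t$ we have $R^\beta\|u\|=o(R)$, so by (15), $u_S\ne0$ forces $\hat\theta_Z=0$. Therefore $\|\gamma_Z\|\le C\log R$ whenever $\dot s>0$.

Second, for $j\in S\setminus I$, (15) gives $|u_j|\le CR^{\beta-1}\|u\|^2$ on $\Gamma_t^*$. The same bound is trivial when $\|u\|>1$. Hence $|E[u_j]|\le C(R^{\beta-1}V+R^{-k-1})$, and integration gives
$$\|(B^{-1}\zeta)_{S\setminus I}\|\le CR^{\beta-1}(1+L).$$

Third, $\frac12\frac d{dt}|x|^2=E[x'u_S]$. We use (16) on $\Gamma_t^*$, noting that $\tau\le CR^\beta\|u\|$ on $\Gamma_t^*\setminus\Gamma_t$. Off $\Gamma_t^*$ we use $|x|\le CR$ and the normal tail bound. This yields
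$$\tfrac12\tfrac d{dt}|x|^2\le(-c\Delta+C\log R)\,\dot s+CR^\beta V+CR^{-k-1}.$$
Integrating and using $|x|^2\ge0$, we obtain $\int_{t_0}^t\Delta\,ds\le CR^\beta(1+L)$.

Since $s\asymp R$, the three bounds and (14) give (5). This contradicts Lemma 2.2(b). ∎

Both positive results use (4) in the manner of Stein (1981). The function $h$ is the convolution of $g(z)=AE[u\mid z]$ with a normal density. Suppose that $g$ is bounded and that, for a bounded function $\varphi\ge0$ that is not almost everywhere zero,
$$\operatorname{div}g\ge c\,\delta\varphi\ \text{ as distributions},\qquad E[u'Au\mid z]\le C\delta^2\varphi,\tag{17}$$
with $c,C$ independent of $\delta$. For small $\delta>0$, the risk is then below $\operatorname{tr}(W\Sigma)$ at every $\theta$.

**Proof of Theorem 3.1(b).** Let $\sigma$ maximize $\sigma'G\sigma$ over $\{\pm1\}^k$. Changing one sign shows that $\sigma_i(G\sigma)_i\ge G_{ii}>0$. After changing signs and relabeling, general position lets us assume that $\nu=G\mathbf 1$ satisfies $\nu_1>\dots>\nu_k>0$. Put $\nu_{k+1}=0$.

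Write $\nu_i=c_0e^{-x_i}$ with $\sum_ix_i=0$. Take the maximum of zero and the tangents to the function $c_0e^{-t}$ at $x_1,\dots,x_k$. This piecewise linear function has knots $\tau_j$ with $x_1<\tau_1<x_2<\dots<x_k<\tau_k$. Evaluating it at the $x_i$ gives
$$\nu=\sum_{j=1}^k(\nu_j-\nu_{j+1})\,b_j(x),\qquad b_j(w):=P_j(\tau_j\mathbf 1-w),\tag{18}$$
where $P_j$ projects onto the first $j$ coordinates. The vectors $b_j(x)$ form a triangular basis, and the coefficients in (18) are positive.

Fix $\alpha$ with $1/(k-1)<\alpha<\min(1,\beta-1)$. When $r=\mathbf 1'z/k$ is positive, write $z=r\mathbf 1+r^\alpha w$, so that $\mathbf 1'w=0$. Define
$$H=\{z:r>r_0,\ \|w-x\|<\delta_0\},\qquad g(z)=\delta r^{-1}(\mathbf 1+\alpha r^{\alpha-1}w)\ \text{ on }H,$$
and $g=0$ off $H$. The flow of $g$ preserves $w$ and increases $r$. So $g$ is tangent to the lateral boundary of $H$ and points inward at $r=r_0$. Inside $H$,
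$$\operatorname{div}g=\delta\big(\alpha(k-1)-1\big)r^{-2}.$$
The first inequality in (17) therefore holds with $\varphi=r^{-2}$ on $H$ and $\varphi=0$ elsewhere.

It remains to produce $g$ by tuning. For $z\in H$, consider the following equation in $\kappa\in\mathbb R^k$:
$$\frac1k\sum_{j=1}^k\kappa_j(I_k-\kappa_jP_j\Sigma)^{-1}b_j(w)=r^{-\alpha}Gg(z)=\delta r^{-1-\alpha}\big(\nu+O(r^{\alpha-1})\big).\tag{19}$$
The left side vanishes at $\kappa=0$, where its derivative has columns $b_j(w)/k$. Take $\delta_0$ small and $r_0$ large. By (18) and the implicit function theorem, (19) has a continuous solution with $\kappa_j\asymp\delta r^{-1-\alpha}$ for all $j$, uniformly in $\delta\le1$.

Draw $j$ uniformly from $\{1,\dots,k\}$ and put
$$T=r+r^\alpha\tau_j,\qquad u=r^\alpha\kappa_j(I_k-\kappa_jP_j\Sigma)^{-1}b_j(w),\qquad\hat\theta=z-\Sigma u.$$
Then $u=\kappa_jP_j(T\mathbf 1-\hat\theta)$ and $\|u\|\le C\delta/r$. For $r_0$ large, exactly the first $j$ coordinates of $\hat\theta$ lie below $T$. Hence $u_i=\kappa_j(T-\hat\theta_i)_+$ for all $i$.

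Choose $a=1+n/\kappa_j$ for SCAD or $a=n/\kappa_j$ for MCP, and $\lambda=T/a$. Then $\lambda=O(r^{-\alpha})$ is smaller than every $\hat\theta_i$, and (2) holds. For $r_0$ large, $\kappa_j$ is below the smallest eigenvalue of $X'X$. So (1) is strictly convex and $\hat\theta$ is its unique minimizer. Off $H$ choose $\lambda=0$ and $a=a_0$.

By (19), $AE[u\mid z]=g(z)$, and the second inequality in (17) holds. Fix $\delta$ small. Since $a\le Cr^{1+\alpha}/\delta$ on $H$ and $1+\alpha<\beta$, a further increase of $r_0$ ensures (3). ∎

The next proof uses the normal accessibility theorem (Krener (1974); Jurdjevic (1997, Chapter 3)). Suppose a family of smooth vector fields on a $d$-dimensional manifold, together with their iterated Lie brackets, spans the tangent space at a point. Then one can follow $d$ of the fields in succession from that point, with repetitions allowed and for arbitrarily small positive durations, so that the derivative of the end point with respect to the durations is invertible. That random switching between flows can produce invariant densities is known from Bakhtin and Hurth (2012). We need bounded densities and construct them directly.

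**Proof of Theorem 3.2.** On the open positive orthant define
$$\ell(z)=(z'Gz)^{1/2},\qquad c_j(z)=\ell(z)^2\Big/\sum_iz_i^{1-q_j},\qquad F_j(z)=c_j(z)Az^{-q_j}\quad(j=1,2).$$
Use polar coordinates $z=\ell x$ with $x\in\mathcal M=\{x>0:\ell(x)=1\}$. Lebesgue measure becomes $\ell^{k-1}d\ell\,\omega(dx)$. As a differential operator, $F_j=\ell\,\partial_\ell+U_j$, where $U_j(x)=F_j(x)-x$ is tangent to $\mathcal M$.

*A rank condition.* Let $v>0$ solve $v=Av^{-q_1}$, and put
$$D=\operatorname{diag}(v^{-q_1-1}),\qquad T=AD,\qquad d=Av^{-q_2}.$$
Then $Tv=v$, and $U_1$ vanishes at $\bar v=v/\ell(v)$. Identify the tangent space at $\bar v$ with $\mathbb R^k/\mathbb Rv$. The derivative of $U_1$ there is $-(I_k+q_1T)$. Since $T$ has positive eigenvalues, $\bar v$ is asymptotically stable for $U_1$.

The vector $U_2(\bar v)$ is a positive multiple of $d$ modulo $v$. Its $m$-fold bracket with $U_1$ at $\bar v$ is a nonzero multiple of $(I_k+q_1T)^md$ modulo $v$. The brackets therefore span the tangent space if
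$$\det[v,d,Td,\dots,T^{k-2}d]\ne0.\tag{20}$$

By the implicit function theorem, this determinant is real analytic in $A$. So (20) holds for almost every $A$ once it holds for one. To find one, start from any nonconstant $v>0$. The vectors $w=D^{1/2}v$ and $\tilde w=D^{-1/2}v^{-q_2}$ are not parallel, because $\tilde w_i/w_i=v_i^{q_1-q_2}$. Choose a positive definite $\tilde A$ with $\tilde Aw=w$ whose restriction to $w^\perp$ has distinct eigenvalues and no eigenvector orthogonal to $\tilde w$. Then $A=D^{-1/2}\tilde AD^{-1/2}$ satisfies $v=Av^{-q_1}$ and $D^{1/2}T^md=\tilde A^{m+1}\tilde w$. Vandermonde's determinant gives (20).

*A random loop.* Assume (20). By normal accessibility, $k-1$ arcs of $U_1$ and $U_2$ lead from $\bar v$ to a point $x_*$ in the basin of attraction of $\bar v$, with invertible derivative in the durations. By the implicit function theorem, $x_*$ can be reached in the same way from every point near $\bar v$. Start at $x_*$, follow $U_1$ for a long fixed time, and then follow these arcs back to $x_*$.

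Let $\Psi(x,t)$ be the end point of this path when it starts at $x$ and the last $k-1$ durations are $t$. We have $\Psi(x_*,t_*)=x_*$ for some $t_*>0$, with $\partial_t\Psi$ invertible there. Thus $(x,t)\mapsto(x,\Psi(x,t))$ is a local diffeomorphism. For a small neighborhood $O$ of $x_*$, pull back the normalized measure $\omega\otimes\omega$ on $O\times O$. This gives $(x,t)$ a bounded, compactly supported density, under which $x$ and $\Psi(x,t)$ have the same law.

Let $m_j(E)$ be the expected time that the random path spends in $E\subseteq\mathcal M$ while following $U_j$. For fixed durations and fixed elapsed time, the position is a diffeomorphic image of $x$, with Jacobian bounded away from zero. Hence $m_j$ has a bounded, compactly supported $\omega$-density, which we also call $m_j$. For smooth $f$,
$$\sum_{j=1}^2\int(U_jf)\,m_j\,d\omega=E\big[f(\Psi(x,t))-f(x)\big]=0.\tag{21}$$

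*The tuning rule.* If $z=\ell x$ lies in the positive orthant and $\ell>1$, draw $j$ uniformly from $\{1,2\}$ and choose
$$q=q_j,\qquad\lambda=2\delta n^{-1}\ell^{-2}m_j(x)c_j(z).$$
Otherwise choose $\lambda=0$. The vector $u=n\lambda z^{-q_j}$ has norm at most $C\delta m_j/\ell$. For small $\delta$, $z-\Sigma u$ therefore has positive coordinates. It satisfies (2) and is the unique adaptive Lasso solution.

On this region $g=\delta\ell^{-2}(m_1F_1+m_2F_2)$, and $g=0$ elsewhere. Let $\varphi=\ell^{-2}(m_1+m_2)$ on the region and $\varphi=0$ elsewhere. By (21), the angular part of $g$ has zero divergence. The radial part has divergence $\delta(k-2)\varphi$ plus a nonnegative measure on $\{\ell=1\}$. Since the $m_j$ are bounded, $E[u'Au\mid z]\le C\delta^2\varphi$. This is (17). ∎

**Proof of Theorem 3.3.** Rescale $W$ so that $A=I_k$. For both kinds of penalty, and for $\hat\theta_i\hat\theta_j\ne0$, (2) gives $u_j\hat\theta_j\ge0$ and
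$$|\hat\theta_j|>|\hat\theta_i|+b\|u\|\ \Longrightarrow\ |u_j|\le|u_i|,\qquad b=2\|\Sigma\|.$$
Suppose $\hat\theta$ is minimax and differs from $z$. Apply Lemma 2.2 to the lines spanned by the nonzero vectors in $\{0,\pm1\}^k$, and carry out Step 1 with $\beta=0$. By (8), $|\xi_i|$ is nondecreasing while $|\xi_i|>\varepsilon$. If in addition $|\xi_j|>|\xi_i|+3\varepsilon$, then $|\xi_i|$ grows at least as fast as $|\xi_j|$.

Put $s=\max_i|\xi_i|$, and start at a late time at which $\|\gamma\|=R-3$. While $s>\varepsilon$, the function $s$ is nondecreasing, and $\|\gamma-\xi\|\le\varepsilon$ then gives $R\le2\sqrt k\,s$. So $s>\varepsilon$ persists, and $s$ is a clock. Let $e=C_0\log(2\sqrt k\,s)\ge\varepsilon$. If we start late enough, then $s>5e$ and $\dot e\le\dot s$.

A coordinate with $e<|\xi_i|\le2e$ grows at least as fast as $s$, hence at least as fast as $e$. So a coordinate that once exceeds $e$ does so forever. From then on, $s-|\xi_i|$ cannot increase while it exceeds $3e$. Each coordinate therefore satisfies either $|\xi_i|\le e$ throughout or $s-|\xi_i|\le C+3e$ eventually. Thus $\operatorname{dist}(\gamma,\mathcal L)\le C\log R$, which contradicts Lemma 2.2(b). ∎

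## 4 Conclusion

When the shape of the penalty is fixed, the failure of SCAD and its relatives to dominate least squares cannot be repaired by any rule for choosing the penalty level, or by a larger number of regressors. When the shape is chosen from the data, SCAD, MCP and the adaptive Lasso do admit a Stein effect, from dimension three on and for almost every design. For SCAD and MCP this requires a shape parameter that is allowed to grow at a power of $\|\hat\theta_{LS}\|$ above $k/(k-1)$. No bounded grid of values will do.

These results decide whether domination is possible, and they have limits. They do not quantify the unavoidable excess risk, and we have not classified all designs outside general position. The dominating rules in Section 3 are existence constructions for known error variance. Their gains are small, and with probability one they set no coefficient to zero. They therefore lend no support to the oracle property, whose cost in fixed dimension remains as described by Leeb and Pötscher (2008).
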